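# Mirror Descent for Online Markov Decision Processes with Adversarial Transition Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that operates for a long time cannot expect its dynamics to stay fixed. When an adversary changes both the costs and the transition kernel of a Markov decision process at every step, $\sqrt T$ regret is attainable under a mixing assumption, but the known algorithm enumerates exponentially many policies. This paper determines what is attainable in polynomial time. We expand the comparator's occupancy measure in the recently observed kernels and apply mirror descent to the coefficients. With $S$ states, a fixed number of actions and a fixed mixing time $\tau$, the algorithm reaches average regret $\epsilon$ after $S^{(1/2+o(1))\tau\ln(1/\epsilon)}$ steps, where $o(1)$ vanishes as $\epsilon\to0$. Under the standard hardness assumption for noisy $k$-XOR, this exponent is optimal, including the constant $1/2$. The method also gives $\tilde{\mathcal O}(\sqrt T)$ regret when the kernels move arbitrarily within an inverse-polynomial distance of a nominal kernel.

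## 1 Introduction

In an online Markov decision process (MDP), the environment changes at every step and the agent competes with the best stationary policy in hindsight. If only the costs change, running mirror descent at each state gives $\mathcal O(\sqrt T)$ regret in polynomial time (Even-Dar et al., 2009). In many applications, such as acting alongside other learning agents, the transition kernel changes too.

For this setting, Abbasi-Yadkori et al. (2013a) obtain $\sqrt T$ regret by keeping a weight for every policy, and they pose the design of an efficient algorithm as an open problem. Two partial answers are known. First, efficient algorithms exist when the kernels stay within distance $\delta$ of a nominal kernel, but their regret bounds contain a term of order $\delta T$ (Yu & Mannor, 2009). Second, the unrestricted problem is as hard as learning parity with noise (Abbasi-Yadkori et al., 2013b). That reduction uses episodes whose length grows with the dimension, so it does not cover a fixed mixing time. The remaining question is: for a given mixing time, how quickly can a polynomial-time agent drive its average regret to zero?

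Our starting point is the work of Bossens & Nitanda (2025) on robust constrained MDPs. They analyse mirror descent while an adversary moves the kernel between updates. Progress is measured by Bregman terms weighted by the comparator's occupancy under the current kernel, and the effect of each move is isolated by a performance difference lemma across kernels. We apply that lemma repeatedly. This writes the comparator's occupancy as a polynomial in kernels already observed, with coefficients that do not depend on time. When mirror descent acts on these coefficients, the Bregman terms telescope exactly, however fast the kernel moves.

Our contributions are as follows.

- **Reduction to occupancy prediction:** the regret is controlled by that of an unconstrained linear prediction problem (Lemma 3).
- **Arbitrary kernels:** a polynomial-time algorithm reaches average regret $\epsilon$ after $S^{\frac\tau2\ln\frac1\epsilon+\mathcal O(1)}$ steps (Theorem 1).
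- **Small uncertainty sets:** below an explicit radius, independent of $T$, the term $\delta T$ disappears and the regret is $\tilde{\mathcal O}(\sqrt T)$ (Theorem 2).
- **Bounded densities:** for kernels with bounded densities, the regret bound is sublinear and independent of $S$ (Theorem 3).
- **Matching hardness:** if noisy $k$-XOR is hard, the leading constant in Theorem 1 is optimal. When each step contracts by $S^{-\kappa}$, the best regret exponent in polynomial time is exactly $\max\{1/2,1-2\kappa\}$ (Theorem 4).

The upper bounds are unconditional.

## 2 Related work

### 2.1 Online MDPs with changing kernels

Table 1 compares results in our protocol. Other efficient algorithms need kernels that vary slowly (Radanovic et al., 2019; Erez et al., 2023). The latter work also treats the comparator's occupancy as an unknown weight on the per-state regret. In episodic problems with bandit feedback, Jin et al. (2023) pay for the total deviation from a fixed kernel, while Schlisselberg et al. (2026) pay exponentially in the number of adversarial steps per episode.

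A baseline for arbitrary kernels follows from standard tools. One cuts time into blocks of length $\mathcal O(\tau/\epsilon)$ and minimises regret over history-dependent strategies within a block (Zinkevich et al., 2007). This needs $(SA)^{\mathcal O(\tau/\epsilon)}$ steps with $A$ actions. Theorem 1 reduces the exponent from linear to logarithmic in $1/\epsilon$.

**Table 1:** Regret under uniform mixing, for a fixed number of actions. Logarithms and factors polynomial in the problem parameters are omitted, and $o(1)$ refers to $S\to\infty$.

| Algorithm | Kernels | Regret | Polynomial time |
|---|---|---|---|
| Even-Dar et al. (2009) | fixed | $\sqrt T$ | yes |
| Yu & Mannor (2009) | radius $\delta$ | $\delta T+o(T)$ | yes |
| Abbasi-Yadkori et al. (2013a,b) | arbitrary | $\sqrt T$ | no |
| **Theorem 1** | arbitrary | $\sqrt T+T^{1-(2-o(1))/(\tau\ln S)}$ | yes |
| **Theorem 2** | inverse-polynomial radius | $\sqrt T$ | yes |

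### 2.2 Mirror descent under adversarial kernels

Bossens & Nitanda (2025) combine the occupancy-weighted divergence of Liu et al. (2021) with performance difference identities from robust MDPs (Wang et al., 2023). Their goal is one stationary policy that is good in the worst case. For general uncertainty sets that goal is NP-hard (Kitamura et al., 2026). Our agent competes with all stationary policies but never computes a good one.

### 2.3 Improper online learning

We use several existing devices. Playing in proportion to a positive part is the principle of regret matching (Hart & Mas-Colell, 2000), and time-varying weights appear in time-selection regret (Blum & Mansour, 2007). Our penalty for negative predictions resembles the reduction of Cutkosky & Orabona (2018). Delays are handled by interleaving (Weinberger & Ordentlich, 2002). Acting on recent perturbations is familiar from online control (Agarwal et al., 2019).

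Our semidefinite relaxation follows Hazan et al. (2012), and its log-determinant regulariser is due to Christiano (2014). Barak & Moitra (2016) connect tensor prediction to the XOR threshold. Our lower bound adapts the parity construction of Abbasi-Yadkori et al. (2013b) to sparse constraints, as used for improper learning by Daniely (2016).

## 3 Preliminaries

The state and action spaces $\mathcal S,\mathcal A$ have sizes $S,A\ge2$. An adversary fixes kernels $p_t$ and costs $c_t:\mathcal S\times\mathcal A\to\mathbb R$ for $t=1,\dots,T$. The first state is drawn from a known distribution $\rho$. At step $t$, the agent sees $s_t$, chooses $a_t$, pays $c_t(s_t,a_t)$, and then observes $p_t$ and $c_t$. The next state is drawn from $p_t(\cdot|s_t,a_t)$.

Let $\Pi=\Delta(\mathcal A)^{\mathcal S}$ be the set of randomised stationary policies, and let $P_t^\pi(s,s')=\sum_a\pi(a|s)p_t(s'|s,a)$. Distributions are row vectors. The state law and occupancy of $\pi$ are
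$$\rho_t^\pi=\rho P_1^\pi\cdots P_{t-1}^\pi,\qquad d_t^\pi(s,a)=\rho_t^\pi(s)\pi(a|s).$$
The regret is
$$R_T=\mathbb E\sum_{t=1}^Tc_t(s_t,a_t)-\min_{\pi\in\Pi}\sum_{t=1}^T\langle d_t^\pi,c_t\rangle .$$
An algorithm is *efficient* if its running time is polynomial in $S$, $A$, $T$ and the bit length of the rational inputs.

Our agent draws $a_t\sim\pi_t(\cdot|s_t)$, where $\pi_t$ is a deterministic function of earlier kernels and costs. Let $Q_t(s,a)$ be its expected cost over steps $t,\dots,T$ when started from $(s,a)$. Put $V_t(s)=\sum_a\pi_t(a|s)Q_t(s,a)$ and $V_{T+1}=0$. The advantage is $g_t(s,a)=Q_t(s,a)-V_t(s)$.

**Lemma 1 (Performance difference).** $R_T=\max_{\pi\in\Pi}\big(-\sum_t\langle d_t^\pi,g_t\rangle\big)$.

*Proof.* We have $\langle d_t^\pi,g_t\rangle=\langle d_t^\pi,c_t\rangle+\langle\rho_{t+1}^\pi,V_{t+1}\rangle-\langle\rho_t^\pi,V_t\rangle$. Sum over $t$, and note that $\langle\rho,V_1\rangle$ is the agent's expected cost. ∎

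A differentiable convex function $\psi$ generates the Bregman divergence $B(X,Y)=\psi(X)-\psi(Y)-\langle\nabla\psi(Y),X-Y\rangle$. We use the pushback property (Chen & Teboulle, 1993). If $f$ is linear and $X'$ minimises $f(X)+B(X,Y)$ over a closed convex set $\mathcal X$, then
$$f(X')-f(Z)\le B(Z,Y)-B(Z,X')-B(X',Y)\qquad\text{for all }Z\in\mathcal X.\tag{1}$$

## 4 Policy mirror descent under changing kernels

Policy mirror descent (PMD) sets $\pi_{t+1}(a|s)\propto\pi_t(a|s)e^{-\eta Q_t(s,a)}$. Combining Lemma 1 with (1) leads to the sum
$$\sum_t\sum_s\rho_t^\pi(s)\Big[D_{\rm KL}\big(\pi(\cdot|s),\pi_t(\cdot|s)\big)-D_{\rm KL}\big(\pi(\cdot|s),\pi_{t+1}(\cdot|s)\big)\Big].$$
This is the Bregman term identified by Bossens & Nitanda (2025). We do not use their bound on it, because for arbitrary kernel sequences the moving weights prevent telescoping.

Indeed, PMD can have linear regret. Let $\mathcal S=\mathcal A=\{\pm1\}$ and $c_t(s,a)=-(-1)^tsa$. Draw $s_t$ independently of the past, with mean $(-1)^t\delta$. The constant action $+1$ has expected cost $-\delta T$. Started from the uniform policy, PMD is uniform at odd steps and favours the more costly action at even steps. Its regret is therefore at least $\delta T$. The weights must enter the algorithm itself.

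## 5 Occupancy-Prediction Mirror Descent

This section develops Occupancy-Prediction Mirror Descent (OPMD). Section 5.2 analyses it for a general expansion of the occupancy. Sections 5.3–5.5 supply three expansions.

### 5.1 General assumptions

**Assumption 1 (Bounded costs).** All costs lie in $[-1,1]$.

**Assumption 2 (Uniform mixing).** There are known $C\ge1$ and $\gamma=e^{-1/\tau}\in(0,1)$ such that
$$\big\|zP_t^{\pi^1}P_{t+1}^{\pi^2}\cdots P_{t+j-1}^{\pi^j}\big\|_1\le C\gamma^j\|z\|_1$$
for all $t,j$ with $t+j-1\le T$, all $\pi^1,\dots,\pi^j\in\Pi$, and all $z\in\mathbb R^{\mathcal S}$ whose entries sum to zero.

The case $C=1$ is the assumption of Abbasi-Yadkori et al. (2013a). It holds, for example, whenever the process restarts with probability $1-\gamma$ at each step.

**Definition 1 (Learning exponent).** Fix $A,C,\gamma$. Let $e(\epsilon)$ be the infimum of all $e$ for which some efficient algorithm guarantees $R_T\le\epsilon T$ on every instance with $S$ sufficiently large and $T\ge S^e$.

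Throughout, we write
$$F=\frac{4C}{1-\gamma},\qquad H=1+\lceil\tau\ln T\rceil .$$

### 5.2 Reduction to occupancy prediction

Define $\hat g_t$ like $g_t$, but count only the costs of steps $t,\dots,\min\{t+H-1,T\}$. It can be computed by backward induction once these steps are over.

**Lemma 2 (Approximate advantage).** We have $\|\hat g_t\|_\infty\le F$, $\|g_t-\hat g_t\|_\infty\le F/T$, and $\sum_a\pi_t(a|s)\hat g_t(s,a)=0$ for every $s$.

*Proof.* The last claim holds by definition. The cost at step $t$ contributes at most $2$ to $|g_t(s,a)|$. The vector $p_t(\cdot|s,a)-P_t^{\pi_t}(s,\cdot)$ sums to zero and has norm at most $2$. By Assumption 2, the cost at step $t+j$ therefore contributes at most $2C\gamma^{j-1}$ for $j\ge1$. Summing over $j\ge1$ gives the first claim, and summing over $j\ge H$ gives the second. ∎

Given any prediction $x_t\in\mathbb R^{\mathcal S\times\mathcal A}$, define
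$$\pi_t(a|s)\propto\max\{x_t(s,a),0\},\qquad h_t(s,a)=\hat g_t(s,a)-F\,\mathbf 1\{x_t(s,a)<0\}.\tag{2}$$
The policy is uniform at states with no positive entry. Note that $\|h_t\|_\infty\le2F$.

**Lemma 3 (Reduction).** For any sequence of predictions,
$$R_T\le F+\max_{\pi\in\Pi}\sum_{t=1}^T\langle h_t,x_t-d_t^\pi\rangle .$$

*Proof.* Split $x_t=x_t^+-x_t^-$ into positive and negative parts. Each $x_t^+(s,\cdot)$ is a multiple of $\pi_t(\cdot|s)$, so $\langle x_t^+,\hat g_t\rangle=0$. Hence
$$\langle h_t,x_t\rangle=\langle x_t^-,F-\hat g_t\rangle\ge0 .$$
Since $d_t^\pi\ge0$ and $h_t\le\hat g_t$, it follows that $-\langle d_t^\pi,\hat g_t\rangle\le\langle h_t,x_t-d_t^\pi\rangle$. Now apply Lemmas 1 and 2. ∎

The prediction need not be the occupancy of any policy, or even non-negative. We may therefore use convex relaxations freely.

**Definition 2 (Occupancy expansion).** An expansion with $L$ levels specifies the following for each $\ell=0,\dots,L-1$:

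1. a closed convex set $\mathcal X_\ell\ni0$ in a finite-dimensional normed space, with a divergence satisfying $B(X,Y)\ge\frac12\|X-Y\|^2$;
2. linear maps $\Phi_t^\ell$ into $\mathbb R^{\mathcal S\times\mathcal A}$, determined by $p_1,\dots,p_{t-1}$, with $\|\Phi_t^\ell Z\|_1\le\Lambda_\ell\|Z\|$;
3. for each $\pi\in\Pi$, a point $X^{\pi,\ell}\in\mathcal X_\ell$ independent of $t$, with $B(X^{\pi,\ell},0)\le D_\ell$.

Its error is $E=\sup_\pi\sum_t\|d_t^\pi-\sum_\ell\Phi_t^\ell X^{\pi,\ell}\|_1$.

**Algorithm 1 (OPMD).** Set $X_1^\ell=\dots=X_H^\ell=0$ and $\eta_\ell=\sqrt{2D_\ell H/T}/(2F\Lambda_\ell)$. For $t=1,\dots,T$:

1. Predict $x_t=\sum_\ell\Phi_t^\ell X_t^\ell$ and act according to (2).
2. Observe $p_t$ and $c_t$.
3. If $u=t-H+1\ge1$, compute $h_u$ and update every level:
$$X_{u+H}^\ell=\arg\min_{X\in\mathcal X_\ell}\big\{\eta_\ell\langle h_u,\Phi_u^\ell X\rangle+B(X,X_u^\ell)\big\}.$$

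**Lemma 4 (Exact telescoping).** OPMD satisfies
$$R_T\le F+2FE+2F\sqrt{2HT}\sum_{\ell<L}\Lambda_\ell\sqrt{D_\ell}.$$

*Proof.* Fix $\pi$ and a level, and drop the index $\ell$. For the analysis, define the update for all $u\le T$. Put $f_t(X)=\langle h_t,\Phi_tX\rangle$ and $G=2F\Lambda$. By (1),
$$\eta f_t(X_t-X^\pi)\le B(X^\pi,X_t)-B(X^\pi,X_{t+H})+\eta G\|X_t-X_{t+H}\|-\tfrac12\|X_t-X_{t+H}\|^2 .$$
The last two terms total at most $\eta^2G^2/2$. The Bregman terms telescope along each residue class modulo $H$, so
$$\sum_tf_t(X_t-X^\pi)\le\frac{HD}{\eta}+\frac{\eta G^2T}{2}=G\sqrt{2DHT}.$$
Sum over the levels, add $2FE$ for the expansion error, and apply Lemma 3. ∎

We will balance the levels in the same way each time. For $q\in(0,1)$ and $N>1$, put
$$L=1+\Big\lfloor\frac{\ln T}{\ln N}\Big\rfloor,\qquad\alpha=\min\Big\{\frac12,\frac{\ln(1/q)}{\ln N}\Big\}.\tag{3}$$
Since $q\le N^{-\alpha}$ and $N^{L-1}\le T\le N^L$, we have
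$$q^LT\le T^{1-\alpha},\qquad(q\sqrt N)^\ell\sqrt T\le T^{1-\alpha}\quad\text{for }\ell<L.\tag{4}$$

### 5.3 Analysis for arbitrary kernels

We compare $p_t$ with a kernel that ignores the current state and action. Fix a pair $(s^\circ,a^\circ)$ and set
$$\nu_t=p_t(\cdot|s^\circ,a^\circ),\qquad\Delta_t(s'|s,a)=p_t(s'|s,a)-\nu_t(s').$$
For $t\le0$, set $\nu_t=\rho_t^\pi=\rho$ and $\Delta_t=0$.

Let $W_k=(\mathcal S\times\mathcal A)^k$. For a path $w=(s_0,a_0,\dots,s_\ell,a_\ell)\in W_{\ell+1}$, write ${\rm end}(w)=(s_\ell,a_\ell)$ and define
$$\phi_t(w)=\nu_{t-\ell-1}(s_0)\prod_{i=0}^{\ell-1}\Delta_{t-\ell+i}(s_{i+1}|s_i,a_i),\qquad\theta^\pi(w)=\prod_{i=0}^{\ell}\pi(a_i|s_i).$$
The empty path has $\theta^\pi=1$. The first quantity is known before step $t$, and the second does not depend on $t$.

**Lemma 5 (Iterated difference across kernels).** For every $\pi$ and $L\ge1$,
$$d_t^\pi(s,a)=\sum_{\ell<L}\ \sum_{w\in W_{\ell+1}:\,{\rm end}(w)=(s,a)}\phi_t(w)\theta^\pi(w)+r_t(s,a),$$
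where $\|r_t\|_1\le4C^2\gamma^L$. Moreover, $\sum_{w\in W_{\ell+1}}|\phi_t(w)|\le A(4C\gamma A)^\ell$.

*Proof.* Take $s\ne s'$ and a policy that chooses $a$ at $s$ and $a'$ at $s'$. Assumption 2 gives $\|p_t(\cdot|s,a)-p_t(\cdot|s',a')\|_1\le2C\gamma$. Two rows at the same state can be compared through a different state. Thus $\|\Delta_t(\cdot|s,a)\|_1\le4C\gamma$ for all $(s,a)$. Summing backwards along the path proves the last claim.

Define $\Delta_t^\pi$ analogously to $P_t^\pi$. The occupancy form of the performance difference lemma between $p_t$ and $\nu_t$ is the identity $\rho_{t+1}^\pi=\nu_t+\rho_t^\pi\Delta_t^\pi$. Applying it $L$ times gives
$$\rho_t^\pi=\sum_{\ell<L}\nu_{t-\ell-1}\Delta_{t-\ell}^\pi\cdots\Delta_{t-1}^\pi+\rho_{t-L}^\pi\Delta_{t-L}^\pi\cdots\Delta_{t-1}^\pi .$$
Multiplying by $\pi(a|s)$ and expanding the products yields the stated sum.

The remainder vanishes if $t\le L$. Otherwise, $z=\rho_{t-L}^\pi\Delta_{t-L}^\pi$ sums to zero and has norm at most $4C\gamma$. On vectors that sum to zero, $\Delta_u^\pi$ acts as $P_u^\pi$. The other $L-1$ factors therefore multiply the norm by at most $C\gamma^{L-1}$. ∎

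To obtain the optimal exponent, we also use the product structure of $\theta^\pi$. Split each $w\in W_{\ell+1}$ as $(w',w'')$, with lengths $\lfloor(\ell+1)/2\rfloor$ and $\lceil(\ell+1)/2\rceil$. Index matrices by the disjoint union of these two sets of half-paths, whose size is $n_\ell\le2(SA)^{1+\ell/2}$. Define
$$\mathcal X_\ell=\{X\succeq0:X_{ii}\le1\text{ for all }i\},\qquad(\Phi_t^\ell X)(s,a)=\sum_{w\in W_{\ell+1}:\,{\rm end}(w)=(s,a)}\phi_t(w)X_{w'w''}.$$
The rank-one matrix $X^{\pi,\ell}_{ij}=\theta^\pi(i)\theta^\pi(j)$ lies in $\mathcal X_\ell$, and its $(w',w'')$ entry is $\theta^\pi(w)$. We use the norm $\|Z\|=\max_{i,j}|Z_{ij}|$ and the generating function $\psi(X)=-4\ln\det(I+X)$.

**Lemma 6 (Log-determinant divergence, after Christiano, 2014).** On $\mathcal X_\ell$ we have $B(X,Y)\ge\frac12\|X-Y\|^2$. Moreover, $B(X^{\pi,\ell},0)\le4n_\ell-4$.

*Proof.* Let $U=I+X$ and $\tilde Z=U^{-1/2}ZU^{-1/2}$. The second derivative of $\psi$ at $X$ in a symmetric direction $Z$ is $4\|\tilde Z\|_F^2$. Also,
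$$|Z_{ij}|=\big|(U^{1/2}e_i)^\top\tilde Z(U^{1/2}e_j)\big|\le\sqrt{U_{ii}U_{jj}}\,\|\tilde Z\|_F\le2\|\tilde Z\|_F .$$
So the second derivative is at least $\|Z\|^2$, which proves the first claim.

With $y={\rm tr}\,X^{\pi,\ell}\le n_\ell$, we have $B(X^{\pi,\ell},0)=4(y-\ln(1+y))$. This is increasing in $y$, and $n_\ell\ge2$. ∎

**Theorem 1 (Regret of OPMD).** Let $N=16C^2A^{5/2}S^{1/2}$. Under Assumptions 1 and 2, OPMD with this expansion has the following guarantees.

**a)** For every $L\ge1$, it runs in time polynomial in $T$, $(SA)^L$ and the input length, and
$$R_T\le F+8FC^2\gamma^LT+8F\sqrt{SA^3HT}\sum_{\ell<L}(\gamma\sqrt N)^\ell .$$

**b)** With $L$ as in (3), it is efficient and
$$R_T\le17FC^2L\sqrt{SA^3H}\;T^{1-\alpha},\qquad\alpha=\min\Big\{\frac12,\frac1{\tau\ln N}\Big\}.$$

**c)** For fixed $A,C,\gamma$, we have $e(\epsilon)\le\frac\tau2\ln\frac1\epsilon+\mathcal O(1)$ for $\epsilon\in(0,1)$.

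*Proof.* **a)** By Lemmas 5 and 6, Definition 2 holds with
$$\Lambda_\ell=A(4C\gamma A)^\ell,\qquad D_\ell=8(SA)^{1+\ell/2},\qquad E\le4C^2\gamma^LT .$$
Substitute these into Lemma 4. Each update is a convex program over $n_\ell\times n_\ell$ matrices. Appendix A shows that inverse-polynomial accuracy suffices.

**b)** Apply (4) with $q=\gamma$. Since $N^2\ge SA$, we have $(SA)^L\le SA\,T^2$, so the algorithm is efficient.

**c)** Take $L=\lceil\tau\ln(16FC^2/\epsilon)\rceil$. The second term in a) is then at most $\epsilon T/2$. The others total $\mathcal O(S^{(L+1)/4}\sqrt{T\ln T})$, with a constant independent of $S$ and $T$. If $T\ge S^{L/2+1}$, then $S^{(L+1)/4}\le T^{(L+1)/(2L+4)}$, so these terms are at most $\epsilon T/2$ for large $S$. Hence $e(\epsilon)\le L/2+1$. ∎

### 5.4 Extension to uncertainty sets around a nominal kernel

Suppose now that the kernels stay near a known nominal kernel $\bar p$, which may mix slowly. Expanding around $\bar p$ makes the levels decay with the radius of the uncertainty set.

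**Theorem 2 (Small uncertainty sets).** Let Assumptions 1 and 2 hold, and let Assumption 2 also hold for the constant sequence $\bar p$. Suppose that
$$\|p_t(\cdot|s,a)-\bar p(\cdot|s,a)\|_1\le\delta\quad\text{for all }t,s,a,\qquad q=\frac{C\delta}{1-\gamma}\in(0,1).$$
Define $L$ and $\alpha$ by (3) with $N=4S^2A$. Then an efficient version of OPMD satisfies
$$R_T\le F+F^2+4FL\sqrt{SAH}\;T^{1-\alpha}.$$
In particular, if $\delta\le(1-\gamma)/(2CS\sqrt A)$, then $R_T\le F^2+\tilde{\mathcal O}\big(C(1-\gamma)^{-3/2}\sqrt{SAT}\big)$.

*Proof.* The proof iterates the performance difference lemma between $p_t$ and $\bar p$. Level $\ell$ is linear in tensor products of $\ell$ past perturbations, and Euclidean updates need only their inner products. The full argument is in Appendix B. ∎

### 5.5 Kernels with bounded densities

The dependence on $S$ disappears if the adversary cannot concentrate the next state.

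**Theorem 3 (Bounded densities).** Let Assumptions 1 and 2 hold. Suppose that $\rho\le M\mu$ and $p_t(\cdot|s,a)\le M\mu$ for a known $M$ and a known distribution $\mu$ with full support. Then an efficient version of OPMD satisfies
$$R_T\le11FC^2(1+\ln T)\sqrt{MAH}\;T^{1-\alpha},\qquad\alpha=\min\Big\{\frac12,\frac1{1+\tau\ln(4CMA)}\Big\}.$$

*Proof.* Use the expansion of Lemma 5 with $\mathcal X_\ell=\mathbb R^{W_{\ell+1}}$ and $X^{\pi,\ell}=\theta^\pi$. Put $\mu(w)=\prod_i\mu(s_i)$ and $\|Z\|^2=\sum_w\mu(w)Z(w)^2$, and let $B(X,Y)=\frac12\|X-Y\|^2$. Since $\|\theta^\pi\|^2\le\sum_w\mu(w)\theta^\pi(w)=1$, we may take $D_\ell=1/2$.

We have $|\phi_t(w)|\le M^{\ell+1}\mu(w)$, so Lemma 5 gives
$$\sum_w\frac{\phi_t(w)^2}{\mu(w)}\le MA(4C\gamma MA)^\ell .$$
By Cauchy–Schwarz, the right side serves as $\Lambda_\ell^2$. Lemma 4 and (4), with $q=\gamma$ and $N=4CMA/\gamma$, give the regret bound.

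The paths need not be enumerated. The prediction is
$$x_t(s,a)=-\sum_\ell\eta_\ell\sum_uK_{t,u}^\ell(s)h_u(s,a),$$
where $u$ ranges over the positive integers among $t-H,t-2H,\dots$. Here $K_{t,u}^0(s)=\nu_{t-1}(s)\nu_{u-1}(s)/\mu(s)$ and
$$K_{t,u}^{\ell+1}(s')=\frac1{\mu(s')}\sum_{s,a}K_{t-1,u-1}^\ell(s)\,\Delta_{t-1}(s'|s,a)\,\Delta_{u-1}(s'|s,a).$$
This recursion takes polynomial time. ∎

## 6 Matching lower bounds

A $k$-XOR sample consists of distinct, uniformly random indices $i_1,\dots,i_k\in[n]$ and a label $y\in\{\pm1\}$. In the *null* model, the labels are independent uniform signs. In the *planted* model, a hidden $\sigma\in\{\pm1\}^n$ is drawn uniformly, and each label is $\prod_l\sigma_{i_l}$, flipped independently with probability $1/4$.

**Assumption 3 (Hardness of noisy XOR).** For each fixed $k\ge3$, no randomised polynomial-time algorithm distinguishes the two models from $m=\lfloor n^{(k-1)/2}\rfloor$ samples with error tending to zero.

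Assumptions of this form go back to Feige (2002) and Alekhnovich (2003). Known polynomial-time algorithms need about $n^{k/2}$ samples, and sum-of-squares lower bounds support that threshold (Kothari et al., 2017).

Given $m$ samples $(i_{j,1},\dots,i_{j,k},y_j)$ and a rational $\lambda\in(0,1)$, we build an online MDP with $T=km$. Its states are $[n]\times\{\pm1\}$ and a state $\bot$, so $S=2n+1$. Its actions are $\pm1$, duplicated if $A>2$. Sample $j$ occupies a block of $k$ steps.

- A block starts in $(i_{j,1},+1)$ with probability $\lambda$ and in $\bot$ otherwise, whatever happened before.
- At step $l<k$ of the block, the cost is zero. Action $a$ moves $(i,b)$ to $(i_{j,l+1},ba)$ with probability $\lambda$, and to $\bot$ otherwise. State $\bot$ stays fixed.
- At step $k$, action $a$ costs $-y_jba$ in state $(i,b)$ and zero in $\bot$.

Every row of every kernel puts mass at least $1-\lambda$ on $\bot$. Hence Assumption 2 holds with $C=1$ and any $\gamma\ge\lambda$. Every row is also within $\ell_1$ distance $2\lambda$ of the nominal kernel that always moves to $\bot$.

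**Lemma 7 (From regret to a test).** Let Assumption 3 hold and fix $k\ge3$. Let $\lambda=\lambda(n)$ be polynomial-time computable, with $\lambda^k\sqrt m\to\infty$. Then no efficient algorithm, randomised or not, has $R_T\le\lambda^km/6$ on all these instances for all large $n$.

*Proof.* Suppose that one does. Simulate it $m$ times independently on the given instance, and let $\bar Z$ be the average total cost.

In the null model, a single run costs $-\sum_jy_j\xi_j$, where $\xi_j\in\{0,\pm1\}$ is determined before $y_j$ is revealed. The terms are martingale differences, so the total has second moment at most $m$. By convexity, $\mathbb E\bar Z^2\le m$.

In the planted model, consider the stationary policy that plays $\sigma_i$ in state $(i,b)$. Its expected cost on the instance is
$$-\lambda^k\sum_jy_j\prod_l\sigma_{i_{j,l}} .$$
The summands are independent signs with mean $1/2$, so this is at most $-\lambda^km/3$ with probability tending to one. Conditional on such an instance, $\bar Z$ has mean at most $-\lambda^km/6$. Each run costs at most $m$ in absolute value, so the conditional variance of $\bar Z$ is at most $m$.

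By Chebyshev's inequality, testing whether $\bar Z\le-\lambda^km/12$ distinguishes the models with vanishing error. This contradicts Assumption 3. ∎

**Theorem 4 (Optimal exponents).** Fix $A\ge2$ and $C\ge1$, and let Assumption 3 hold.

**a)** For every fixed mixing time $\tau$, as $\epsilon\to0$,
$$\frac\tau2\ln\frac1\epsilon-\mathcal O\Big(\ln\ln\frac1\epsilon\Big)\le e(\epsilon)\le\frac\tau2\ln\frac1\epsilon+\mathcal O(1).$$

**b)** Fix $\kappa>0$. Consider the exponents $\beta$ for which an efficient algorithm guarantees $R_T\le S^{\mathcal O(1)}T^\beta$ for all $T$, all large $S$, and $\gamma=S^{-\kappa}$. Their infimum is
$$\max\{1/2,\;1-2\kappa\}.$$
The lower bound holds even when all rows are within $\ell_1$ distance $S^{-\kappa}$ of a known nominal kernel.

*Proof.* **a)** The upper bound is Theorem 1c. Let $k$ be the largest integer with $6k\epsilon<\gamma^k$, which is at least $3$ for small $\epsilon$. Choose a rational $\lambda\le\gamma$ with $6k\epsilon\le\lambda^k$.

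If $e(\epsilon)<(k-1)/2$, some efficient algorithm has $R_T\le\epsilon km\le\lambda^km/6$ for all large $n$, contradicting Lemma 7. Thus $e(\epsilon)\ge(k-1)/2$. Finally, $k\le\tau\ln(1/\epsilon)$, and maximality gives $k+1\ge\tau\ln(1/\epsilon)-\tau\ln(6k+6)$.

**b)** In Theorem 1b, $1/(\tau\ln N)=\kappa\ln S/\ln N\to2\kappa$ as $S\to\infty$. This gives the upper bound.

For the lower bound $1/2$, fix the nominal kernel and use costs $y_ta$ with independent uniform signs $y_t$. Every agent has expected cost zero, while the better constant action has expected cost $-\Omega(\sqrt T)$.

It remains to exclude $R_T\le S^cT^\beta$ with $1/2\le\beta<1-2\kappa$. Choose $k$ so large that
$$\beta+\frac{2c}{k-1}<1-\frac{2\kappa k}{k-1},$$
where we may assume that $c\ge0$ and, by slightly increasing $\kappa$, that $\kappa$ is rational. Take $\lambda=1/\lceil2S^\kappa\rceil$, so that $\lambda^k=\Theta(m^{-2\kappa k/(k-1)})$. Then $S^cT^\beta=o(\lambda^km)$ and $\lambda^k\sqrt m\to\infty$, again contradicting Lemma 7. ∎

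In particular, at a fixed mixing time, no efficient algorithm has regret $S^{\mathcal O(1)}T^\beta$ with a constant $\beta<1$, since such instances include those of part b) for every $\kappa>0$ once $S$ is large.

## 7 Conclusion

Expanding the comparator's occupancy in past kernels restores exact telescoping for mirror descent under adversarial dynamics. For a fixed number of actions and a fixed mixing time, the resulting algorithm reaches average regret $\epsilon$ after $S^{(1/2+o(1))\tau\ln(1/\epsilon)}$ steps. If noisy XOR is hard, no polynomial-time algorithm improves the leading constant.

Three questions remain. We do not determine the best dependence on a growing number of actions. For general nominal kernels with fixed $A,C,\gamma$, the largest radius that permits efficient $\sqrt T$ regret is located only between orders $S^{-1}$ and $S^{-1/4+o(1)}$. Finally, the method needs past kernels to be observed, as in the original problem, and does not cover bandit feedback.

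## Appendix A: Finite precision in Theorem 1

Fix a level and write $n=n_\ell$. The set $\mathcal X_\ell$ is bounded, contains a Frobenius ball of radius $1/2$ around $I/2$, and has a polynomial-time separation oracle. The update objective is strongly convex by Lemma 6. The ellipsoid method (Grötschel et al., 1988) therefore returns a feasible point within $\xi$ of the exact update in every entry, in time polynomial in the input length and $\ln(1/\xi)$.

The gradient of $Y\mapsto B(X^{\pi,\ell},Y)$ is
$$4(I+Y)^{-1}(Y-X^{\pi,\ell})(I+Y)^{-1},$$
whose Frobenius norm on $\mathcal X_\ell$ is at most $8n$. Replacing the exact update by the computed one thus changes this divergence by at most $8n^2\xi$. With $\xi=1/(2n^2T)$, the errors in the telescoping sum of Lemma 4 total at most $4$. The slack in Lemma 6 absorbs them.

Every iterate can be stored at a common precision after a small shift towards $I/2$. The quantities $x_t$, $\pi_t$ and $h_t$ are then computed exactly with polynomial bit length. Rounding $F$ upwards and the step sizes to nearby rationals changes the bounds by an arbitrarily small factor.

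## Appendix B: Proof of Theorem 2

In this appendix, $\Delta_t=p_t-\bar p$, viewed as an $SA\times S$ matrix, and $\Delta_t=0$ for $t\le0$. Thus $\|\Delta_t\|_F^2\le\delta^2SA$. All sums over $j$ run from $1$ to $T$.

**Expansion.** Fix $\pi$ and a stationary distribution $\bar\rho$ of $\bar P^\pi$. Put $\bar d(s,a)=\bar\rho(s)\pi(a|s)$. Let $\tilde d_t$ be the occupancy of $\pi$ under the actual kernels when started from $\bar\rho$, with $\tilde d_t=\bar d$ for $t\le1$. Assumption 2 gives $\sum_t\|d_t^\pi-\tilde d_t\|_1\le F/2$.

Define the $S\times SA$ matrices
$$\Gamma_j\big(s',(s,a)\big)=\big[(\bar P^\pi)^{j-1}(s',s)-\bar\rho(s)\big]\pi(a|s).$$
Each row has $\ell_1$ norm at most $2C\gamma^{j-1}$, so $\|\Gamma_j\|_F^2\le4C^2S\gamma^{2(j-1)}$. The rows of $\Delta_t$ sum to zero, so unrolling $p_t=\bar p+\Delta_t$ gives
$$\tilde d_t=\bar d+\sum_j\tilde d_{t-j}\Delta_{t-j}\Gamma_j .\tag{5}$$
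For the same reason, $\|v\Delta_t\Gamma_j\|_1\le C\gamma^{j-1}\delta\|v\|_1$ for every row vector $v$.

Set $y_t^0=\bar d$ and $y_t^{\ell+1}=\sum_jy_{t-j}^\ell\Delta_{t-j}\Gamma_j$. Iterating (5) gives $\|\tilde d_t-\sum_{\ell<L}y_t^\ell\|_1\le q^L$.

**Separating the kernels from the policy.** Define features that depend only on past kernels:
$$f_t^0=1,\qquad f_t^{\ell+1}=\bigoplus_j\gamma^{(j-1)/2}\,f_{t-j}^\ell\otimes\Delta_{t-j}.$$
By induction, $\|f_t^\ell\|_2^2\le(\delta^2SA/(1-\gamma))^\ell$.

Define linear maps $X^{\pi,\ell}$ from the feature spaces to $\mathbb R^{\mathcal S\times\mathcal A}$ as follows. The map $X^{\pi,0}$ sends $1$ to $\bar d$. On the $j$-th summand, $X^{\pi,\ell+1}$ sends $f\otimes\Delta$ to $\gamma^{-(j-1)/2}(X^{\pi,\ell}f)\Delta\Gamma_j$. These maps do not depend on $t$, and $X^{\pi,\ell}f_t^\ell=y_t^\ell$. Summing squares over the standard basis gives
$$\|X^{\pi,\ell+1}\|_F^2=\|X^{\pi,\ell}\|_F^2\sum_j\gamma^{-(j-1)}\|\Gamma_j\|_F^2\le\frac{4C^2S}{1-\gamma}\|X^{\pi,\ell}\|_F^2 ,$$
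and $\|X^{\pi,0}\|_F\le1$.

**Regret.** Let $\mathcal X_\ell$ be the space of all linear maps from the level-$\ell$ features to $\mathbb R^{\mathcal S\times\mathcal A}$. Use $B(X,Y)=\frac12\|X-Y\|_F^2$ and $\Phi_t^\ell X=Xf_t^\ell$. Definition 2 holds with
$$\Lambda_\ell=\sqrt{SA}\Big(\frac{\delta^2SA}{1-\gamma}\Big)^{\ell/2},\qquad D_\ell=\frac12\Big(\frac{4C^2S}{1-\gamma}\Big)^\ell,\qquad E\le q^LT+\frac F2 .$$
Lemma 4 yields
$$R_T\le F+F^2+2Fq^LT+2F\sqrt{SAHT}\sum_{\ell<L}(q\sqrt N)^\ell ,$$
and (4) gives the claimed bound.

**Running time.** The prediction is $x_t=-\sum_\ell\eta_\ell\sum_uK_{t,u}^\ell h_u$, where $u$ ranges over the positive integers among $t-H,t-2H,\dots$ and $K_{t,u}^\ell=\langle f_t^\ell,f_u^\ell\rangle$. These inner products satisfy
$$K_{t,u}^0=1,\qquad K_{t,u}^{\ell+1}=\sum_j\gamma^{j-1}\langle\Delta_{t-j},\Delta_{u-j}\rangle K_{t-j,u-j}^\ell ,$$
so they can all be computed in polynomial time. ∎
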